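# A short proof of the stability theorem for convex models with stochastic dominance constraints of order k ≥ 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the quantitative stability theorem of Dentcheva and Römisch, with explicit constants. The assumptions are theirs: a convex model with a compact decision set, a dominance constraint of order $k\ge2$ on a compact interval, outcomes that are Lipschitz in the random data, and the uniform dominance condition. We show that a single homothety maps the original and the perturbed feasible set into each other. Both stability estimates follow at once.

## Introduction and contents

Dentcheva and Römisch estimated how far the optimal value and the solutions of a convex dominance constrained model can move when the underlying distributions change. Their talk deduces this theorem from a Lipschitz estimate for the feasible sets, which it states without proof. Here everything is proved from the definitions.

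The shortest earlier method known to us rests on error bounds under a Slater condition. For second order constraints it is used by Liu and Xu, and by Mei, Liu and Chen (Theorem 1, on a discretized robust model). Applied to the present theorem, it has four steps:

- Bound the difference of the two constraint functions, uniformly in the decision and the threshold. For $k\ge3$ the integrand is not globally Lipschitz, so this needs Hölder and moment estimates, or estimates for roots.
- Transfer the Slater condition to the perturbed model.
- Apply an error bound to each of the two models.
- Pass to values and solutions through a Lipschitz modulus of the objective.

We replace the first three steps by one convexity inequality. The whole perturbation of the outcome is rescaled and subtracted from the outcome at the Slater point. Minkowski's inequality at that single point is then the only integral estimate needed. No Lipschitz modulus of the objective enters.

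Several ingredients are borrowed. Moving towards a Slater point is the idea behind Robinson's error bound. Absorbing a rescaled perturbation at an interior point is the classical way to show that a locally bounded convex function is locally Lipschitz; our contribution is to do this pathwise, for coupled outcomes. The use of shortfall norms for higher order dominance is due to Ogryczak and Ruszczyński. The final step with the growth function follows the talk, which credits Klatte and Rockafellar–Wets.

Contents:

(1) The model and its metric

(2) Structure of the feasible sets

(3) Main stability result

## The dominance constrained model and its metric

Fix an integer $k\ge2$, put $p=k-1$, and let $I$ be a compact interval. The data are:

- a nonempty closed convex set $D\subset\mathbb R^m$ and a closed set $\Xi\subset\mathbb R^s$;
- a convex function $f:\mathbb R^m\to\mathbb R$;
- a continuous function $G:\mathbb R^m\times\mathbb R^s\to\mathbb R$, concave in its first argument, such that for some $L_G>0$

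$$|G(x,u)-G(x,\tilde u)|\le L_G\|u-\tilde u\|\qquad(x\in D,\ u,\tilde u\in\Xi).\tag{1}$$

A *pair* $(\xi,Y)$ consists of a $\Xi$-valued random vector and a real benchmark, both with finite $p$th moments. By (1), $G(x,\xi)$ has a finite $p$th moment for each $x\in D$.

Write $[z]_+=\max\{0,z\}$ and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. As $k$ is fixed, we abbreviate the $k$th order distribution function $F_X^{(k)}$ to

$$F_X(\eta)=\frac1{p!}\,\big\|[\eta-X]_+\big\|_p^p .$$

The model is to minimize $f$ over

$$\mathcal X(\xi,Y)=\{x\in D:\ F_{G(x,\xi)}(\eta)\le F_Y(\eta)\ \ \forall\eta\in I\}.$$

Its optimal value is $v(\xi,Y)$ and its solution set is $S(\xi,Y)$.

Pairs are compared by

$$d_k\big((\xi,Y),(\tilde\xi,\tilde Y)\big)=\ell_p(\xi,\tilde\xi)+\sup_{\eta\in\mathbb R}|F_Y(\eta)-F_{\tilde Y}(\eta)|.$$

Here the Wasserstein distance $\ell_p(\xi,\tilde\xi)$ is the infimum of $(\mathbb E\|\xi-\tilde\xi\|^p)^{1/p}$ over all couplings of the two distributions. This is the setting of the original theorem, whose metric is also defined only for $k\ge2$.

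**Uniform dominance condition** at $(\xi,Y)$: some $\bar x\in D$ satisfies

$$\gamma:=\min_{\eta\in I}\big(F_Y(\eta)-F_{G(\bar x,\xi)}(\eta)\big)>0.$$

## Structure of the feasible sets

Every feasible set is closed, by Fatou's lemma and the continuity of $G$. Since $z\mapsto[\eta-z]_+^p$ is convex and nonincreasing, we have for $t\in[0,1]$

$$Z\ge(1-t)U+tW\quad\Longrightarrow\quad F_Z\le(1-t)F_U+tF_W.\tag{2}$$

Assume the uniform dominance condition at $(\xi,Y)$, and fix $r>0$ such that

$$\frac1{p!}\Big(\big\|[\eta-G(\bar x,\xi)]_+\big\|_p+L_G\,r\Big)^p+r\le F_Y(\eta)\qquad(\eta\in I).\tag{3}$$

Such an $r$ exists. The norm in (3) is bounded on $I$, so as $r\downarrow0$ the left side tends uniformly on $I$ to $F_{G(\bar x,\xi)}\le F_Y-\gamma$.

**Proposition:** Assume (1) and the uniform dominance condition at $(\xi,Y)$, and let $r$ satisfy (3). Let $\varepsilon:=d_k((\xi,Y),(\tilde\xi,\tilde Y))<r$ and $t=\varepsilon/r$. Then the homothety

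$$Tx=(1-t)x+t\bar x$$

maps each of the sets $\mathcal X(\xi,Y)$ and $\mathcal X(\tilde\xi,\tilde Y)$ into the other.

**Proof:** Both sets are closed, so it suffices to prove the claim for every $t\in(\varepsilon/r,1)$ and let $t\downarrow\varepsilon/r$.

The sets depend only on distributions, and $\ell_p(\xi,\tilde\xi)<tr$. We may therefore couple $\xi$ and $\tilde\xi$ so that $\Delta:=L_G\|\xi-\tilde\xi\|$ satisfies $\|\Delta\|_p\le L_G\,tr$. Put

$$W=G(\bar x,\xi)-\Delta/t .$$

Since $[\eta-W]_+\le[\eta-G(\bar x,\xi)]_++\Delta/t$, Minkowski's inequality and (3) give

$$F_W\le F_Y-r\quad\text{on } I.\tag{4}$$

Let $(\xi_0,Y_0)$ and $(\xi_1,Y_1)$ be the two pairs, in either order, and let $x\in\mathcal X(\xi_0,Y_0)$. Then $Tx\in D$. By (1),

$$G(x,\xi_1)\ge G(x,\xi_0)-\Delta,\qquad G(\bar x,\xi_1)\ge G(\bar x,\xi)-\Delta .$$

Concavity therefore yields

$$G(Tx,\xi_1)\ge(1-t)G(x,\xi_0)+tG(\bar x,\xi)-\Delta=(1-t)G(x,\xi_0)+tW .$$

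Both $F_{Y_0}$ and $F_Y$ are at most $F_{Y_1}+\varepsilon$. Hence (2), (4) and the feasibility of $x$ give, on $I$,

$$F_{G(Tx,\xi_1)}\le(1-t)F_{Y_0}+t(F_Y-r)\le F_{Y_1}+\varepsilon-tr\le F_{Y_1}.$$

Thus $Tx\in\mathcal X(\xi_1,Y_1)$. ∎

## Main stability result

Write $\mathcal X,v,S$ for the feasible set, optimal value and solution set at $(\xi,Y)$, and $\tilde{\mathcal X},\tilde v,\tilde S$ for those at $(\tilde\xi,\tilde Y)$. The growth function of the original model and its associated functions are

$$\psi(\tau)=\inf\{f(x)-v:\ x\in\mathcal X,\ d(x,S)\ge\tau\},$$

$$\psi^{-1}(\theta)=\sup\{\tau\ge0:\ \psi(\tau)\le\theta\},\qquad\Psi(\theta)=\theta+\psi^{-1}(2\theta).$$

**Theorem** (Dentcheva–Römisch)**:** Let $k\ge2$ and let $D$ be compact. Assume (1) and the uniform dominance condition at $(\xi,Y)$. Then there are $L,\delta>0$ such that, whenever $\varepsilon:=d_k((\xi,Y),(\tilde\xi,\tilde Y))<\delta$,

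$$|v-\tilde v|\le L\varepsilon,\qquad\sup_{x\in\tilde S}d(x,S)\le\Psi(L\varepsilon).$$

One may take $\delta=r$ and $L=M/r$, where $r$ satisfies (3) and $M$ is any positive upper bound for both $\operatorname{diam}D$ and $\max_Df-\min_Df$.

**Proof:** Let $t$ and $T$ be as in the Proposition, and put $\theta=L\varepsilon=Mt$. Both feasible sets are compact and contain $\bar x=T\bar x$. Since $f$ is continuous, $S$ and $\tilde S$ are nonempty.

For $x\in D$, the choice of $M$ and the convexity of $f$ give

$$\|Tx-x\|\le\theta,\qquad f(Tx)\le f(x)+t\big(f(\bar x)-f(x)\big)\le f(x)+\theta.\tag{5}$$

By the Proposition, taking $x\in S$ shows $\tilde v\le v+\theta$, and taking $x\in\tilde S$ shows $v\le\tilde v+\theta$. This is the first estimate.

Now let $x\in\tilde S$. Since $Tx\in\mathcal X$, the definition of $\psi$ and (5) give

$$\psi\big(d(Tx,S)\big)\le f(Tx)-v\le\tilde v+\theta-v\le2\theta .$$

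Consequently

$$d(x,S)\le\|x-Tx\|+d(Tx,S)\le\theta+\psi^{-1}(2\theta)=\Psi(\theta).\qquad∎$$

This completes the proof of the original theorem. The Proposition did not use the boundedness of $D$, which gives a by-product.

**Corollary:** Keep all assumptions of the Theorem except the compactness of $D$. If $D$ is closed and convex and $S$ is nonempty and bounded, then both estimates hold with $\delta=r/2$ and some $L>0$.

**Proof:** The set $\mathcal X$ is closed, and it is convex by (2) and the concavity of $G$. If a closed proper convex function has one nonempty bounded level set, then all its level sets are bounded (Rockafellar, Corollary 8.7.1). Applied to $f$ plus the indicator function of $\mathcal X$, this shows that $\Lambda=\{y\in\mathcal X:f(y)\le f(\bar x)\}$ lies in a ball of some radius $R$ about $\bar x$.

Let $t=\varepsilon/r<1/2$. If $x\in\tilde{\mathcal X}$ and $f(x)\le f(\bar x)$, then $Tx\in\Lambda$, so

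$$\|x-\bar x\|=\frac{\|Tx-\bar x\|}{1-t}\le2R.$$

As $\bar x\in\tilde{\mathcal X}$, it follows that $\tilde S$ is nonempty. Moreover $S\cup\tilde S$ lies in the compact set $D'=\{x\in D:\|x-\bar x\|\le2R\}$. The proof of the Theorem uses (5) only on $S\cup\tilde S$, so it applies with $M$ computed on $D'$. ∎

## Conclusions

- The Theorem needs only convexity, Minkowski's inequality and Fatou's lemma. It uses no error bound, metric regularity or duality theorem, and no optimal coupling.
- The constants depend on the distributions only through the number $r$ in (3). For $k=2$ one may take $r=\gamma/(1+L_G)$.
- For compact $D$ and $\varepsilon<r$, the Proposition also gives the feasible set estimate of the talk, in the form $d_{\mathrm H}(\mathcal X,\tilde{\mathcal X})\le(\operatorname{diam}D)\,\varepsilon/r$, where $d_{\mathrm H}$ is the Pompeiu–Hausdorff distance.
- The benchmarks were compared only on $I$. All statements therefore remain true if the supremum in $d_k$ is taken over $I$ instead of $\mathbb R$.
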